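\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,cite,hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\co}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Er}{Er}
\DeclareMathOperator*{\Argmax}{Arg\,max}
\DeclareMathOperator*{\Limsup}{Lim\,sup}

\title{The number of convex pieces in outer limits of subdifferentials for piecewise affine min-max functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eberhard, Roshchina and Sang expressed the outer limit of subdifferentials of a minimum of maxima of affine functions as a finite union of polytopes. For $m$ affine terms, counted with repetitions, in a fixed number $n\ge2$ of variables, we show that $O(m^{e(n)})$ of these polytopes suffice, where
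$$
e(n)=\max\bigl\{\lfloor n/2\rfloor,\; n+1-\lceil\sqrt n\,\rceil-\lceil\sqrt{n-2}\,\rceil\bigr\}.
$$
We construct examples showing that no representation as a union of convex sets achieves a smaller exponent. Thus the exponent $\lfloor n/2\rfloor$ of the convex case persists exactly up to dimension $14$. The exponent $e(n)$ is also exact for the limiting subdifferential.
\end{abstract}

\section{Introduction}

Explicit formulae for outer limits of subdifferentials are sought mainly because they give estimates of error bounds. For a continuous function $f:\R^n\to\R$ with Fr\'echet subdifferential $\partial f$, put
$$
\Er f(\bar x)=\liminf_{\substack{x\to\bar x\\ f(x)>f(\bar x)}}\frac{f(x)-f(\bar x)}{\dist(x,\{f\le f(\bar x)\})},
\qquad
\partial^>f(\bar x)=\Limsup_{\substack{x\to\bar x\\ f(x)>f(\bar x)}}\partial f(x).
$$
The error bound modulus $\Er f(\bar x)$ is at least $\dist(0,\partial^>f(\bar x))$, see \cite{FHKO}. The outer limit $\partial^>f(\bar x)$ is usually not convex, but once it is written as a union of convex sets, this distance is found by solving one convex problem for each set.

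For a maximum of affine functions such a union was found by C\'anovas, Henrion, L\'opez and Parra \cite{CHLP}. Its members are faces of $\partial f(\bar x)$, and together they form the end set of this polytope \cite{LMY}. Eberhard, Roshchina and Sang \cite{ERS} obtained an exact formula for
\begin{equation}\label{eq:f}
f(x)=\min_{i\in I}f_i(x),\qquad f_i(x)=\max_{j\in J_i}\,(\langle a_{ij},x\rangle+b_{ij}),
\end{equation}
with finite index sets. Here the members of the union are intersections of faces of the polytopes $\partial f_i(\bar x)$. They note that such intersections need not be convex hulls of gradients, so that the description by index sets in \cite{CHLP} does not carry over directly. We ask how much longer the description has to become, and whether a different formula could be shorter.

Call $\sum_i|J_i|$ the \emph{size} of \eqref{eq:f}, so that a repeated affine term is counted each time it appears. Let $\kappa_n(m)$ be the least number such that, for every function \eqref{eq:f} on $\R^n$ of size at most $m$ and every $\bar x$, the set $\partial^>f(\bar x)$ is a union of at most $\kappa_n(m)$ convex sets. The dimension $n\ge2$ is fixed throughout. For a single maximum the corresponding number has order $m^{\lfloor n/2\rfloor}$, by McMullen's upper bound theorem \cite{McM}. Counting the cells of a hyperplane arrangement shows that the formula of \cite{ERS} has $O(m^n)$ different terms. We know of no earlier estimate of $\kappa_n(m)$ between these two. Related work gives formulae for normal cones to unions of polyhedra \cite{HO,ACP}, hardness of stationarity tests when the dimension varies \cite{TS}, and bounds on the number of regions of linearity \cite{Zan}.

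We prove that the true exponent is
\begin{equation}\label{eq:e}
e(n)=\max\bigl\{\lfloor n/2\rfloor,\; n+1-\lceil\sqrt n\,\rceil-\lceil\sqrt{n-2}\,\rceil\bigr\}.
\end{equation}
It equals $\lfloor n/2\rfloor$ for $n\le14$ and is larger for all $n\ge15$. For instance, $e(15)=8$, $e(25)=16$ and $e(100)=81$. Theorem~\ref{thm:upper} shows that all but $O(m^{e(n)})$ terms can be deleted from the formula of \cite{ERS}. Theorem~\ref{thm:lower} gives functions that require $\Omega(m^{e(n)})$ convex sets of any kind, unless $n\ge16$ and one of $n$, $n-2$ is a perfect square. We call those dimensions \emph{exceptional}; in them our lower bound is $\Omega((m/\log m)^{e(n)})$. The same estimates hold for the limiting subdifferential $\bar\partial f(\bar x)=\Limsup_{x\to\bar x}\partial f(x)$, where $x=\bar x$ is allowed (Corollary~\ref{cor:exact}). The excess over $\lfloor n/2\rfloor$ is caused by degeneracy: for gradients in general position a short description by index sets does exist (Corollary~\ref{cor:generic}).

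The square roots come from a balance between two counts. The essential terms of dimension $d$ are indexed by cells in flats of dimension $n-1-d$, which suggests $m^{n-1-d}$ of them. However, polytopes with $m$ vertices in total distinguish only about $m^{d^2/4}$ points of $\R^d$. Our construction reaches both limits at once, by matching the fine scales of a grid with the coarse scales of a Cantor set and vice versa. For the upper bound we adapt Seidel's proof of the asymptotic upper bound theorem \cite{Sei} and the counting of arrangements of polyhedra in \cite{ABC}. For the lower bound we use the reflection technique of Ben-Tal and Nemirovski \cite{BN} and of Kaibel and Pashkovich \cite{KP}.

The constants in $O$, $\Omega$ and $\Theta$ depend only on the dimension. We write $\sigma_C$, $\aff C$ and $\ri C$ for the support function, affine hull and relative interior of $C$. A flat is an affine subspace.

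\section{Preliminaries}

For small $p$ the function \eqref{eq:f} satisfies $f(\bar x+p)=f(\bar x)+h(p)$, where $h$ is built from the gradients of the active terms. It is therefore enough to study, at the origin, the functions
\begin{equation}\label{eq:h}
h(p)=\min_{1\le i\le k}h_i(p),\qquad h_i(p)=\max_{a\in A_i}\langle a,p\rangle,
\end{equation}
where $m_i=|A_i|\ge1$ and $\sum_im_i\le m$. We put
$$
C_i=\co A_i,\qquad P_i=\{p\,|\,h_i(p)\le1\},\qquad I(p)=\{i\,|\,h_i(p)=h(p)\}.
$$
The following is the formula of \cite[Sections~2 and~4]{ERS}, with directions normalised by $h(p)=1$.

\begin{proposition}\label{prop:ers}
For $h$ as in \eqref{eq:h},
\begin{equation}\label{eq:ers}
\partial h(p)=\bigcap_{i\in I(p)}\Argmax_{v\in C_i}\langle v,p\rangle\quad\forall p\in\R^n,
\qquad
\partial^>h(0)=\bigcup_{h(p)=1}\partial h(p).
\end{equation}
\end{proposition}

Since $\partial h$ takes finitely many closed values and is constant on open rays, we also have $\bar\partial h(0)=\bigcup_{p\in\R^n}\partial h(p)$. If $h(p)=1$, then $I(p)=\{i\,|\,p\in P_i\}$. Moreover, the two conditions $h(p)=1$ and $v\in\partial h(p)$ hold together if and only if
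\begin{equation}\label{eq:test}
\langle v,p\rangle=1\quad\text{and}\quad\emptyset\ne\{i\,|\,p\in P_i\}\subseteq\{i\,|\,v\in C_i\}.
\end{equation}
Necessity is clear from \eqref{eq:ers}. For sufficiency, note that \eqref{eq:test} gives $1\ge h_i(p)\ge\langle v,p\rangle=1$ whenever $p\in P_i$.

We use the upper bound theorem \cite{McM} in the following form. A polyhedron in $\R^d$ that is given by $M$ inequalities, or is the convex hull of $M$ points, has $O(M^{\lfloor d/2\rfloor})$ faces. A cyclic $d$-polytope with $M$ vertices has $\Theta(M^{\lfloor d/2\rfloor})$ facets. The next statement is a version of Seidel's argument \cite{Sei} for groups of inequalities of unequal sizes.

\begin{proposition}\label{prop:seidel}
Let $d\ge2$ and $r=\lfloor d/2\rfloor$. Let $H_1,\dots,H_d$ be subsets of a finite system of inequalities defining a polyhedron $P\subseteq\R^d$, with $|H_t|\le M_t$ for integers $M_1\ge\dots\ge M_d\ge1$. Then $P$ has $O(\sqrt{M_1\cdots M_{2r}})$ vertices at which exactly $d$ inequalities are tight and can be listed as $\varphi_1\in H_1,\dots,\varphi_d\in H_d$.
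\end{proposition}

\begin{proof}
Fix one such list for each of these vertices. For $S\subseteq\{1,\dots,d\}$ let $N(S)$ be the number of different sublists $(\varphi_t)_{t\in S}$ that occur. Clearly $N(S)\le\prod_{t\in S}M_t$.

Choose a vector $c$ that is not a linear combination of fewer than $d$ normals of the system. At a vertex $x$ under consideration write $c=\sum_t\lambda_ta_t$, where $a_t$ is the outer normal of $\varphi_t$, and let $S=\{t\,|\,\lambda_t>0\}$. Then $x$ is the unique minimiser of $\langle c,\cdot\rangle$ on the face where the $\varphi_t$, $t\in S$, are tight. It is also the unique maximiser on the face where the $\varphi_t$, $t\in S^c$, are tight. Hence a given $S$ arises from at most
$$
\min\{N(S),N(S^c)\}\le\sqrt{N(S)N(S^c)}
$$
vertices. This settles the case of even $d$.

If $d$ is odd, one of the two sets, say $S$, has more than $r$ elements. Cut each $H_t$, $t\in S$, into at most $2M_t/M_d$ blocks of at most $M_d$ inequalities, and choose one block for each $t$. A sublist drawn from these blocks is exactly the set of tight inequalities at some point of $P$ near the corresponding vertex. It is therefore determined, up to order, by a face of the polyhedron defined by the chosen blocks. There are $O(M_d^r)$ such faces, so $N(S)=O(M_d^{-1}\prod_{t\in S}M_t)$, and the claim follows.
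\end{proof}

The \emph{pattern} of a point $x$ with respect to polyhedra $Q_1,\dots,Q_k$ is the set $\{i\,|\,x\in Q_i\}$. Each polyhedron comes with its own system of inequalities, and we call $i$ the \emph{owner} of the inequalities of $Q_i$. Inequalities with different owners are regarded as different. An inequality of $Q_i$ is \emph{active} at $x$ if it is tight at $x$ and $x\in Q_i$.

A \emph{generic relaxation} increases all right-hand sides by positive numbers that are algebraically independent over the field generated by the original coefficients. It has the following property.
\begin{itemize}
\item[(G)] Let $\Lambda$ be the whole space or the affine hull of a face of an original polyhedron. The relaxed inequalities that are tight at a point of $\Lambda$ have linear parts that are linearly independent on the subspace parallel to $\Lambda$.
\end{itemize}
Indeed, otherwise a nontrivial combination of these linear parts, with coefficients in the field, would be constant on $\Lambda$ with value in the field. This would be an algebraic relation between the increments.

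Next we record the familiar device of charging a cell to its lowest vertex.

\begin{proposition}\label{prop:charge}
Let $Q_1,\dots,Q_k\subset\R^d$, $d\ge1$, be bounded polyhedra such that the inequalities tight at any point have linearly independent normals. Fix a vector $c$ that is not a linear combination of fewer than $d$ normals. Let $I\ne\emptyset$ be the pattern of a point at which no inequality is active. Then there is a point $x$ with exactly $d$ active inequalities such that:
\begin{itemize}
\item[(a)] the pattern of $x$ differs from $I$ only in owners of these inequalities;
\item[(b)] for each such owner $i$, the point $x$ is the unique minimiser or the unique maximiser of $\langle c,\cdot\rangle$ on the subset of $Q_i$ where those of the $d$ inequalities that have other owners are tight.
\end{itemize}
\end{proposition}

\begin{proof}
The set $R=\bigcap_{i\in I}\inte Q_i\setminus\bigcup_{i\notin I}Q_i$ is nonempty and bounded. Let $x$ minimise $\langle c,\cdot\rangle$ on $\cl R$. If $i$ owns no inequality active at $x$, then membership in $Q_i$ is constant near $x$. This gives (a).

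Let $\xi_1,\dots,\xi_s$ be the slacks of the inequalities active at $x$. Near $x$ the set $R$ is described as follows: all the slacks of an owner in $I$ are positive, and each owner outside $I$ has a negative slack. The slacks are independent affine functions, so $\cl R$ contains all points near $x$ where they vanish. By minimality and the choice of $c$, we get $s=d$ and $\langle c,\cdot-x\rangle=\sum_t\lambda_t\xi_t$ with all $\lambda_t\ne0$.

Starting from $x$ and keeping the other slacks zero, we stay in $\cl R$ if we slightly increase a slack whose owner is in $I$, or slightly decrease a slack whose owner is not. Hence $\lambda_t>0$ in the first case and $\lambda_t<0$ in the second. All the coefficients belonging to one owner thus have the same sign, which gives (b).
\end{proof}

For patterns, the following estimate refines the bound $O\bigl(k^{\lceil d/2\rceil}(\sum_iM_i)^{\lfloor d/2\rfloor}\bigr)$ of \cite{ABC} when the $M_i$ are unequal.

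\begin{proposition}\label{prop:patterns}
Let $d\ge2$ and $r=\lfloor d/2\rfloor$. Polytopes $F_1,\dots,F_k\subset\R^d$ given by $M_1,\dots,M_k$ inequalities have $O\bigl(k^{d-2r}(\sum_i\sqrt{M_i})^{2r}\bigr)$ nonempty patterns.
\end{proposition}

\begin{proof}
Choose a point for each nonempty pattern, and apply a generic relaxation so small that the patterns of these points do not change. No inequality is then active at them. Proposition~\ref{prop:charge} assigns a point $x$ to each pattern, and at most $2^d$ patterns receive the same point. List the owners of the inequalities active at $x$, with repetitions, as $i_1,\dots,i_d$, where $M_{i_1}\ge\dots\ge M_{i_d}$. By Proposition~\ref{prop:seidel}, applied to the intersection of these relaxed polytopes, a given list occurs for $O(\sqrt{M_{i_1}\cdots M_{i_{2r}}})$ points. Now sum over all lists.
\end{proof}

\section{Short representations for pointwise minima}

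Throughout this section $h$ is as in \eqref{eq:h}. We say that a point $p$ with $h(p)=1$ is \emph{aligned of order} $\ell$ if there is an $\ell$-dimensional flat $L$ such that, for every $i\in I(p)$, the face of $P_i$ containing $p$ in its relative interior has affine hull $L$. Then $0\notin L$, and the flat
$$
W=\{w\,|\,\langle w,q\rangle=1\ \ \forall q\in L\}
$$
has dimension $d=n-1-\ell$. We first show that only aligned points are needed in \eqref{eq:ers}.

\begin{lemma}\label{lem:aligned}
The set $\partial^>h(0)$ is the union of the sets $\partial h(p)$ over all aligned $p$. If $p$ is aligned, then $C_i\cap W$ is a $d$-dimensional face of $C_i$ for each $i\in I(p)$, and
\begin{equation}\label{eq:piece}
\partial h(p)=W\cap\bigcap_{i\in I(p)}C_i.
\end{equation}
\end{lemma}

\begin{proof}
Let $v\in\partial^>h(0)$. Let $U$ be the complement of the union of those $P_i$ for which $v\notin C_i$; it is open. For $v\in C_i$ the set $G_i=\{p\in P_i\,|\,\langle v,p\rangle=1\}$ is a possibly empty face of $P_i$. By \eqref{eq:test}, the points $p$ with $h(p)=1$ and $v\in\partial h(p)$ form the set $U\cap\bigcup_iG_i$.

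Among the faces $G_i$ that meet $U$ choose one, $G$, of the largest dimension, and let $L=\aff G$. The set $U\cap G$ has interior points in $L$. So we can choose $p\in U\cap G$ that does not lie on the boundary, relative to $L$, of any $G_i\cap L$. If $i\in I(p)$, then $v\in C_i$ and $p\in G_i$, so $G_i$ contains a neighbourhood of $p$ in $L$. By maximality $\aff G_i=L$ and $p\in\ri G_i$. Thus $p$ is aligned and $v\in\partial h(p)$.

Now let $p$ be any aligned point and $i\in I(p)$. The flat $L$ is the solution set of the equations $\langle a,q\rangle=1$ with $a\in A_i$ and $\langle a,p\rangle=1$. An equation $\langle w,q\rangle=1$ holds on $L$ precisely when $w$ is an affine combination of these vectors $a$. Hence the face $\Argmax_{v\in C_i}\langle v,p\rangle$ has affine hull $W$ and equals $C_i\cap W$. Now \eqref{eq:piece} follows from \eqref{eq:ers}.
\end{proof}

We count the sets \eqref{eq:piece} in two ways. The first count takes place in the flats $L$.

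\begin{lemma}\label{lem:primal}
The aligned points of order $\ell$ give $O(m^{\max\{\ell,\lfloor n/2\rfloor\}})$ different pairs $(L,I(p))$.
\end{lemma}

\begin{proof}
If $\ell=0$, then $p$ is a vertex of some $P_i$ and the upper bound theorem applies. Let $\ell\ge1$, and choose one point $p$ for each of the finitely many pairs. Intersect every $P_i$ with a simplex that contains the chosen points in its interior. This preserves their pairs and adds $n+1$ to each $m_i$. So we may assume that the $P_i$ are bounded, and we number them so that $m_1\ge\dots\ge m_k$. Let $\mathcal L$ be the set of affine hulls of their $\ell$-dimensional faces.

Construct a generic relaxation $P_1',\dots,P_k'$, in this order, with the increments for $P_i$ so small that:
\begin{itemize}
\item[(i)] the chosen points outside $P_i$ are outside $P_i'$;
\item[(ii)] if a set $Z$ is obtained from some $L\in\mathcal L$ by imposing inequalities of $P_1',\dots,P_{i-1}'$, some of them as equations, and $Z$ meets $P_i'$, then $Z$ meets $P_i$.
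\end{itemize}
This is possible because there are finitely many sets $Z$, they are closed, and $P_i$ is compact.

For each $L\in\mathcal L$ consider, inside $L$, the polytopes $P_i'\cap L$ for which $P_i$ has a face with affine hull $L$. By (G) they satisfy the hypothesis of Proposition~\ref{prop:charge}; fix one vector $c$ for each $L$. By (i) the proposition applies to each of our pairs $(L,I)$ and gives a point $x\in L$. Let $i$ be the largest index that owns an inequality active at $x$. Let $\mathcal E$ be the set of the active inequalities with other owners, so that $|\mathcal E|\le\ell-1$. By (b) the triple $(i,L,\mathcal E)$ leaves at most two possibilities for $x$, and by (a) at most $2^{\ell+1}$ for $I$. It remains to count the triples.

Fix $i$ and $s=|\mathcal E|$. For each $j<i$ cut the system of $P_j'$ into at most $2m_j/m_i$ blocks of at most $m_i$ inequalities. Let $\mathcal H$ be the union of the blocks that meet $\mathcal E$. There are $O((m/m_i)^s)$ possibilities for $\mathcal H$. Let $\Pi$ be the polytope defined by $\mathcal H$ together with the unrelaxed inequalities of $P_i$. It has $O(m_i^{\lfloor n/2\rfloor})$ faces. We claim that, given $i$ and $\mathcal H$, one of these faces determines $L$ and $\mathcal E$.

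The point $x$ lies in $P_i'\cap L$ and satisfies $\mathcal H$, with equality in $\mathcal E$. By (ii) there is a point $x_0$ of the face $G=P_i\cap L$ that also satisfies $\mathcal H$, with equality in $\mathcal E$. Let $\Phi$ be the face of $G$ with $x_0\in\ri\Phi$, and take $g\in\ri G$. By (G) for $\Lambda=\aff\Phi$, there is a vector $\zeta$ parallel to $\Phi$ such that moving from $x_0$ in the direction $g-x_0+\zeta$ keeps $\mathcal E$ tight and makes the other tight inequalities of $\mathcal H$ strict. For small $t>0$ we have
$$
x_0+t(g-x_0+\zeta)=(1-t)\Bigl(x_0+\frac t{1-t}\,\zeta\Bigr)+tg\in\Pi\cap\ri G.
$$
The inequalities of $\Pi$ that are tight at this point are exactly the members of $\mathcal E$ and the inequalities of $P_i$ that are tight on $L$. The latter define $L$, which proves the claim.

The number of triples is therefore at most a constant times
$$
\sum_{s=0}^{\ell-1}m^s\sum_im_i^{\lfloor n/2\rfloor-s}\le\sum_{s=0}^{\ell-1}m^{s+\max\{1,\lfloor n/2\rfloor-s\}}\le\ell\,m^{\max\{\ell,\lfloor n/2\rfloor\}}.\qedhere
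$$
\end{proof}

The second count takes place in the flats $W$. To sum over these flats without loss, we need to know that a face with many facets uses up many independent tuples of vertices.

\begin{lemma}\label{lem:tuples}
Let $F$ be a polytope of dimension $d\ge2$ with $s$ vertices and $M$ facets, and let $r=\lfloor d/2\rfloor$. Let $B$ be the number of ordered affinely independent $(2r+1)$-tuples of its vertices. Then $sM^2=O(B)$.
\end{lemma}

\begin{proof}
Choose a vertex $b$ that is the first entry of at most $B/s$ of the tuples. For $t=1,\dots,d$ let $V_t$ be a $(t-1)$-dimensional flat through $b$ that contains as many vertices as possible, and let $n_t$ be the number of vertices outside $V_t$. Then $n_1\ge\dots\ge n_d\ge1$. An independent $t$-tuple that starts with $b$ can be extended in at least $n_t$ ways, so $n_1\cdots n_{2r}\le B/s$. It suffices to prove that $M=O(\sqrt{n_1\cdots n_{2r}})$.

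We may assume that $F\subset\R^d$ and $0\in\inte F$. The polar $F^\circ$ has $M$ vertices and is given by the inequalities $\langle a,x\rangle\le1$, one for each vertex $a$ of $F$. Apply a generic relaxation. As the increments tend to zero, the relaxed polytope converges to $F^\circ$, and its facet belonging to $b$ converges to the corresponding facet of $F^\circ$. So for small increments we can choose, near each vertex $x$ of $F^\circ$, a vertex $x'$ of the relaxed polytope such that $b$ is tight at $x'$ if it is tight at $x$. Different vertices $x$ give different $x'$.

By (G), the inequalities tight at $x'$ correspond to a set $\Sigma$ of $d$ independent vertices of $F$. For small increments these vertices lie in the facet of $F$ dual to $x$. Either $b\in\Sigma$ or $b$ lies outside this facet. In both cases $\Sigma\cup\{b\}$ is affinely independent, so $V_t\setminus\{b\}$ contains at most $t-1$ points of $\Sigma$.

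Let $H_t$ consist of $b$ and the vertices outside $V_t$. Then $|\Sigma\cap H_t|\ge d-t+1$. Choosing successively for $t=d,d-1,\dots,1$, we can list $\Sigma$ with its $t$-th element in $H_t$. Proposition~\ref{prop:seidel} with $M_t=n_t+1$ gives the required bound.
\end{proof}

For $d\ge0$ define $D(d)$ by
$$
D(2r)=r^2,\qquad D(2r+1)=r^2+1.
$$

\begin{lemma}\label{lem:dual}
The union of the sets $\partial h(p)$ over the aligned points of order $n-1-d$ is the union of $O(m^{\max\{d+1,D(d)\}})$ of these sets.
\end{lemma}

\begin{proof}
If $d=0$, each set \eqref{eq:piece} is a point of $\bigcup_iA_i$. If $d=1$, each nonempty one is the convex hull of at most two such points. So let $d\ge2$, $r=\lfloor d/2\rfloor$ and $\mu=\max\{2r+1,r^2\}$.

For a $d$-dimensional flat $W$ let $I_W$ be the set of those $i$ for which $C_i\cap W$ is a $d$-dimensional face of $C_i$, and let $k_W=|I_W|$. We consider only the finitely many flats with $k_W\ge1$. For $i\in I_W$ let $M_{iW}$ and $B_{iW}$ be the numbers $M$ and $B$ of Lemma~\ref{lem:tuples} for the face $C_i\cap W$. For other $i$ let both be zero.

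By \eqref{eq:piece}, two points of $W$ with the same pattern with respect to the faces $C_i\cap W$, $i\in I_W$, belong to the same sets \eqref{eq:piece} with this flat $W$. Hence it is enough to keep at most one set for each $W$ and each nonempty pattern. By Proposition~\ref{prop:patterns} we keep $O(T)$ sets, where
$$
T=\sum_Wk_W^{d-2r}\Bigl(\sum_i\sqrt{M_{iW}}\Bigr)^{2r}.
$$

For each $i$ we have
\begin{equation}\label{eq:B}
\sum_Wk_W^{d-2r}B_{iW}\le m^{d-2r}m_i^{2r+1}.
\end{equation}
Indeed, if $d$ is even, a tuple counted by $B_{iW}$ spans $W$. If $d$ is odd, it spans a hyperplane of $W$. For each $j\in I_W$ some $a\in A_j\cap W$ lies outside this hyperplane, and the tuple together with the pair $(j,a)$ determines $W$ and $j$. There are at most $m$ such pairs.

Next,
\begin{equation}\label{eq:M}
M_{iW}^r=O\bigl(B_{iW}\,m_i^{\mu-2r-1}\bigr).
\end{equation}
For $r\le2$ this is immediate from Lemma~\ref{lem:tuples}. For $r\ge3$ let the face have $s\le m_i$ vertices. Then $M_{iW}^2=O(B_{iW}/s)$ by that lemma and $M_{iW}^{r-2}=O(s^{r(r-2)})$ by the upper bound theorem, while $r(r-2)-1=\mu-2r-1>0$.

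Minkowski's inequality, \eqref{eq:B} and \eqref{eq:M} give
$$
T\le\Bigl(\sum_i\Bigl(\sum_Wk_W^{d-2r}M_{iW}^r\Bigr)^{\frac1{2r}}\Bigr)^{2r}
=O\Bigl(m^{d-2r}\Bigl(\sum_im_i^{\frac{\mu}{2r}}\Bigr)^{2r}\Bigr)=O(m^{d-2r+\mu}),
$$
where the last step uses $\mu\ge2r$. Finally, $d-2r+\mu=\max\{d+1,D(d)\}$.
\end{proof}

To compare the two counts, let $d_n$ be the least $d\ge0$ with $d+1+D(d)\ge n$. The numbers $d+1+D(d)$ form the increasing sequence $1,3,4,6,9,11,16,18,\dots$ of all $s^2$ and $s^2+2$ with $s\ge1$. Counting its terms below $n$ gives $d_n=\lceil\sqrt n\,\rceil+\lceil\sqrt{n-2}\,\rceil-2$ for $n\ge3$, and $d_2=1$. In either case
\begin{equation}\label{eq:e2}
e(n)=\max\{\lfloor n/2\rfloor,\;n-1-d_n\}.
\end{equation}
The second entry is strictly larger exactly when $n\ge15$. This is checked directly for $n\le19$, and follows from $n-1-2\sqrt n>n/2$ for $n\ge20$.

\begin{theorem}\label{thm:upper}
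Fix $n\ge2$, and let $h$ be as in \eqref{eq:h}. Then $\partial^>h(0)$ is the union of $O(m^{e(n)})$ of the polytopes $\partial h(p)$ with $h(p)=1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:aligned} we may treat the aligned points of each order $\ell=n-1-d$ separately. If $\ell\le e(n)$, apply Lemma~\ref{lem:primal}, noting that $(L,I(p))$ determines the set \eqref{eq:piece}.

Suppose that $\ell>e(n)$. By \eqref{eq:e2} we have $d+1=n-\ell\le\lfloor n/2\rfloor$ and $d<d_n$. The minimality of $d_n$ gives $D(d)\le D(d_n-1)\le n-1-d_n$. So the exponent in Lemma~\ref{lem:dual} is at most $e(n)$.
\end{proof}

For gradients in general position Lemma~\ref{lem:aligned} gives more.

\begin{corollary}\label{cor:generic}
Let $f$ be as in \eqref{eq:f}, of size $m$. Suppose that any $n+1$ or fewer of the vectors $a_{ij}$, taken with different pairs of indices, are affinely independent. Then $\partial^>f(\bar x)$ is a union of $O(m^{\lfloor n/2\rfloor})$ faces of the polytopes $\partial f_i(\bar x)$.
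\end{corollary}

\begin{proof}
If $p$ is aligned and $|I(p)|\ge2$, then $W$ contains at least $2(d+1)\ge d+2$ of the vectors $a_{ij}$. This is impossible, since $d+2\le n+1$. So each set \eqref{eq:piece} is a face of a single $C_i$, and the upper bound theorem applies.
\end{proof}

Without this assumption, even the whole outer limit may fail to be a union of convex hulls of gradients.

\begin{example}
Let $F\subset\R^2$ be an equilateral triangle centred at the origin, and let
$$
h(z,\tau)=\tau+\min\{\sigma_F(z),\sigma_{-F}(z)\},\qquad(z,\tau)\in\R^2\times\R.
$$
Suppose that $w$ lies on the boundary of neither triangle. If $(w,1)\in\partial h(z,\tau)$, then $z=0$ by \eqref{eq:ers}, so both terms are active. Hence $(w,1)\in\partial^>h(0)$ precisely when $w$ lies in the hexagon $F\cap(-F)$. The six vertices of the triangles lie outside this hexagon, so no two-dimensional convex hull of gradients is contained in $\partial^>h(0)$. The hulls of lower dimension cannot cover the hexagon.
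\end{example}

\section{Lower bounds for piecewise affine functions}

We extend this example by adding variables $y$ that select which polytopes are intersected. Let $n=\ell+d+1$ with $\ell,d\ge1$. For $i=1,\dots,k$ take a box $G_i=\prod_{t=1}^\ell[\alpha_{it},\beta_{it}]\subset\R^\ell$ and a polytope $F_i\subset\R^d$, both with nonempty interior. For $(y,z,\tau)\in\R^\ell\times\R^d\times\R$ put
\begin{equation}\label{eq:glue}
h_i(y,z,\tau)=\tau+\max\Bigl\{\sigma_{F_i}(z),\ \max_t(y_t-\beta_{it}\tau),\ \max_t(\alpha_{it}\tau-y_t)\Bigr\},
\end{equation}
and let $h=\min_ih_i$. The function $h_i$ has one linear term for each vertex of $F_i$, and $2\ell$ further terms.

\begin{lemma}\label{lem:glue}
Let $w\in\R^d$ lie on the boundary of no $F_i$, and let $v=(0,w,1)$. The following are equivalent:
\begin{itemize}
\item[(a)] $v\in\partial^>h(0)$;
\item[(b)] $v\in\bar\partial h(0)$;
\item[(c)] there is $y\in\bigcup_iG_i$ such that $w\in F_i$ whenever $y\in G_i$.
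\end{itemize}
\end{lemma}

\begin{proof}
We have $h_i(y,0,1)\ge1$, with equality exactly when $y\in G_i$. So (c) implies (a) by \eqref{eq:test} with $p=(y,0,1)$. Clearly (a) implies (b).

Suppose that $v\in\partial h(p)$ with $p=(y,z,\tau)$, and let $i\in I(p)$, so that $v\in C_i$. Take $y^0\in\inte G_i$. The functional $\langle\cdot,(y^0,0,1)\rangle$ equals $1$ at $v$ and on $\{0\}\times F_i\times\{1\}$, and is smaller at the other $2\ell$ gradients of $h_i$. Hence $w\in F_i$, and so $w\in\inte F_i$. Since $v$ maximises $\langle\cdot,p\rangle$ on $C_i$, we get $z=0$ and $h(p)=h_i(p)=\tau$. Thus $\alpha_{it}\tau\le y_t\le\beta_{it}\tau$ for all $t$, which forces $\tau\ge0$.

If $\tau=0$, then $p=0$, all indices are active and $w$ lies in every $F_i$. If $\tau>0$, then $I(p)=\{i\,|\,y/\tau\in G_i\}$. In both cases (c) holds.
\end{proof}

The polytopes $F_i$ will test single digits of points of a Cantor set on the circle. Write $u(\theta)=(\cos\theta,\sin\theta)$. For a finite sequence $\eta$ of signs $\pm1$ let $\theta(\eta)=\sum_{j\ge1}\eta_j10^{-j}$. For $b\ge1$ and $\varepsilon=\pm1$ define
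\begin{align*}
T_b&=\{0,\tfrac\pi2,\pi,\tfrac{3\pi}2\}+\{\theta(\eta)\,|\,\eta\in\{\pm1\}^{b-1}\},\\
E_{b,\varepsilon}&=\{\omega\in\R^2\,|\,\langle u(c-\varepsilon10^{-b}),\omega\rangle\le1-\tfrac32\,10^{-2b}\ \ \forall c\in T_b\}.
\end{align*}

\begin{lemma}\label{lem:cantor}
If $\eta_b=\varepsilon$, then $u(\theta(\eta))\in\inte E_{b,\varepsilon}$. If two sequences $\eta,\eta'$ of equal length first differ in position $b$, then the midpoint of $u(\theta(\eta))$ and $u(\theta(\eta'))$ lies in neither $E_{b,1}$ nor $E_{b,-1}$.
\end{lemma}

\begin{proof}
Let $\delta=10^{-b}$ and $c=\theta(\eta_1,\dots,\eta_{b-1})\in T_b$, so that $|\theta(\eta)-c-\eta_b\delta|\le\delta/9$.

If $\eta_b=\varepsilon$, the angle between $\theta(\eta)$ and $c-\varepsilon\delta$ lies between $17\delta/9$ and $19\delta/9$. Different elements of $T_b$ are at least $15\delta$ apart modulo $2\pi$, so the angle is larger for the other elements of $T_b$. The first claim follows from
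$$
\cos(17\delta/9)\le1-\tfrac{289}{162}\delta^2+\delta^4<1-\tfrac32\delta^2.
$$

For the second claim take either sign $\varepsilon$. One of $\theta(\eta)$, $\theta(\eta')$ is within $\delta/9$ of $c-\varepsilon\delta$, and the other is within $19\delta/9$. The scalar product of the midpoint with $u(c-\varepsilon\delta)$ is therefore at least $1-\frac{181}{162}\delta^2>1-\frac32\delta^2$.
\end{proof}

The polygon $E_{b,\varepsilon}$ has $2^{b+1}$ sides, but in a space of higher dimension it can be imitated with far fewer vertices. Polytopes with such large planar shadows are well known, see Amenta and Ziegler \cite{AZ}. To obtain our particular polygons we use reflections as in \cite{BN,KP}, performing many of them in one step.

\begin{lemma}\label{lem:lift}
Let $d\ge2$ and $r=\lfloor d/2\rfloor$. Let $\psi:\R^d\to\R^2$ be a coordinate projection, and let $Z\subset\R^d$ be finite. For all $b$ and $\varepsilon$ there is a $d$-dimensional polytope $F\subset\R^d$ with $O(2^{b/r})$ vertices such that, for all $w\in Z$,
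$$
\psi w\in\inte E_{b,\varepsilon}\ \Rightarrow\ w\in\inte F,
\qquad
\psi w\notin E_{b,\varepsilon}\ \Rightarrow\ w\notin F.
$$
\end{lemma}

\begin{proof}
We begin with the reflection step. Let $s\ge4$ be even, and let $c_1<\dots<c_s<c_{s+1}=c_1+2\pi$ have gaps larger than $2\rho$. Let $T=-T\subset(-\rho,\rho)$ be finite and nonempty, and let $Y=\co u(T)$. Define orthogonal maps $R_t$ and vectors $\nu_t$ by
$$
R_tu(\theta)=u(c_t+(-1)^t\theta),\qquad\nu_t=u\bigl(\tfrac12(c_t+c_{t+1})\bigr),\qquad t=1,\dots,s.
$$
Each $y\in Y$ is a positive multiple of some $u(\theta)$ with $|\theta|<\rho$. The points $R_1y,\dots,R_sy$ therefore lie on a circle in this cyclic order, and the outer normals of the polygon they span are $\nu_1,\dots,\nu_s$. Thus
$$
\co\{R_1y,\dots,R_sy\}=\{x\,|\,\langle\nu_t,x-R_ty\rangle\le0,\ t=1,\dots,s\}.
$$
These inequalities are jointly linear in $(x,y)$, so the union of the polygons over $y\in Y$ is convex. It follows that this union equals $\co\bigcup_tR_tY=\co u(\{c_1,\dots,c_s\}+T)$. Consequently, if $Y$ is a coordinate projection of a full-dimensional polytope, then so is the new polygon, at the cost of two more variables and $s$ more inequalities.

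We claim that $\co u(T_b)=\psi Q$ for a $d$-dimensional polytope $Q\subset\R^d$ with $O(2^{b/r})$ facets. If $b\le2r$, take the product of the polygon with a cube. Otherwise split $\{1,\dots,b-1\}$ into $r$ consecutive intervals with lengths between $2$ and $\lceil b/r\rceil$. Let $S_i$ consist of the sums $\sum\pm10^{-j}$ over the $i$-th interval, and then replace $S_1$ by $S_1+\{0,\frac\pi2,\pi,\frac{3\pi}2\}$. We have $T_b=S_1+\dots+S_r$, and each $|S_i|$ is a multiple of $4$ and is $O(2^{b/r})$.

If $i<r$ and the $i$-th interval ends at $j$, then the gaps in $S_i$ modulo $2\pi$ are at least $\frac{16}9\,10^{-j}$. The set $S_{i+1}+\dots+S_r$ is symmetric and lies in $(-\rho,\rho)$ with $\rho=10^{-j}/9$. So we can start from $\co u(S_r)$ and apply the reflection step for $i=r-1,\dots,1$. This gives a polytope in $\R^{2r}$ with at most $\sum_i|S_i|$ facets. Multiplying by a segment if $d$ is odd, and permuting coordinates, we obtain the claim.

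The polar $E_{b,\varepsilon}^\circ$ is a rotated and dilated copy of $\co u(T_b)$, and has the origin in its interior. After a linear change of $Q$ and a translation along $\ker\psi$, we may assume that $\psi Q=E_{b,\varepsilon}^\circ$ and $0\in\inte Q$. Let $Q_\lambda$ be obtained from $Q$ by multiplying the other $d-2$ coordinates by $\lambda>0$. Then
$$
\sigma_{Q_\lambda}(w)\to\sigma_{E_{b,\varepsilon}^\circ}(\psi w)\quad\text{as }\lambda\downarrow0.
$$
The limit is less than $1$ if $\psi w\in\inte E_{b,\varepsilon}$, and greater than $1$ if $\psi w\notin E_{b,\varepsilon}$. Since $Z$ is finite, the polytope $F=Q_\lambda^\circ=\{\sigma_{Q_\lambda}\le1\}$ satisfies both implications for small $\lambda$. Its vertices correspond to the facets of $Q$.
\end{proof}

We can now assemble the examples. Recall that $n$ is exceptional if $n\ge16$ and one of $n$, $n-2$ is a perfect square.

\begin{theorem}\label{thm:lower}
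Fix $n\ge2$. For all sufficiently large $m$ there are a function $h$ as in \eqref{eq:h} and a finite set $V\subseteq\partial^>h(0)$ such that the midpoint of any two different points of $V$ lies outside $\bar\partial h(0)$, and
$$
|V|=\begin{cases}
\Omega(m^{e(n)}),&\text{if $n$ is not exceptional},\\
\Omega\bigl((m/\log m)^{e(n)}\bigr),&\text{if $n$ is exceptional}.
\end{cases}
$$
\end{theorem}

\begin{proof}
First let $n\le14$, so that $e(n)=\lfloor n/2\rfloor$. Take a cyclic $n$-polytope $C$ with $m-1$ vertices and $0\in\inte C$. Scale the outer normals $p$ of its facets so that $\sigma_C(p)=1$. For a long generic vector $a$, or for its negative, at least half of the facets satisfy $\langle a,p\rangle>1$; in particular $a\notin C$. Let $h=\min\{\sigma_C,\langle a,\cdot\rangle\}$. By \eqref{eq:ers} these facets lie in $\partial^>h(0)$, while $\bar\partial h(0)$ does not meet $\inte C$. Their barycentres form the required set $V$.

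Now let $n\ge15$. Put
$$
d=d_n,\qquad r=\lfloor d/2\rfloor,\qquad\ell=n-1-d=e(n),\qquad\ell_0=\ell-(d-2r).
$$
By the definition of $d_n$ we have $r\ge3$ and $1\le\ell_0\le r^2$, and $\ell_0=r^2$ exactly when $n$ is exceptional. Fix a large integer $N$. We index the unit cells $t+[0,1]^\ell$ of the cube $[0,2^N]^\ell$ by $t\in\{0,\dots,2^N-1\}^\ell$.

\emph{The points.} Write the binary digits of $t_1,\dots,t_{\ell_0}$ as signs, and list them as $\varepsilon_1(t),\dots,\varepsilon_{\ell_0N}(t)$ in order of increasing significance. Thus $\varepsilon_q$ is the digit of weight $2^{\lceil q/\ell_0\rceil-1}$ of one of the coordinates. Deal this list cyclically into $r$ sequences
$$
\eta^j(t)=(\varepsilon_j(t),\varepsilon_{j+r}(t),\varepsilon_{j+2r}(t),\dots),\qquad j=1,\dots,r.
$$
The digit $\varepsilon_q$ lands in position $b(q)=\lceil q/r\rceil$ of a sequence whose number we denote by $j(q)$. Define
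$$
w(t)=\bigl(u(\theta(\eta^1(t))),\dots,u(\theta(\eta^r(t)))\bigr)\in\R^{2r},
$$
and append the coordinate $4^{t_\ell}$ if $d$ is odd. Let $Z\subset\R^d$ consist of the points $w(t)$ and their pairwise midpoints.

\emph{The function.} For each $q$ and $\varepsilon=\pm1$ let $F_{q,\varepsilon}$ be given by Lemma~\ref{lem:lift} for $E_{b(q),\varepsilon}$, the projection onto the $j(q)$-th pair of coordinates, and the set $Z$. Cut the cube into $2^{N+1-\lceil q/\ell_0\rceil}$ parallel closed slabs such that $\varepsilon_q$ is constant on the cells of each slab. Pair each slab with $F_{q,\varepsilon}$, where $\varepsilon$ is that constant. We call this the $q$-th family of pairs.

If $d$ is odd, add one more family. It pairs the slab $\{a\le y_\ell\le a+1\}$ of the cube with the box $[-2,2]^{2r}\times[4^a-\frac12,4^a+\frac12]$, for $a=0,\dots,2^N-1$.

Define $h$ by \eqref{eq:glue}, using all these pairs $(G_i,F_i)$. Each polytope in the $q$-th family has $O(2^{q/r^2})$ vertices, so the size of $h$ is
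\begin{equation}\label{eq:size}
O\Bigl(2^N+\sum_{q=1}^{\ell_0N}2^{N-q/\ell_0}\,2^{q/r^2}\Bigr)=
\begin{cases}O(2^N),&\ell_0<r^2,\\ O(N2^N),&\ell_0=r^2.\end{cases}
\end{equation}

\emph{Verification.} The construction has two properties.
\begin{itemize}
\item[(A)] If $G_i$ contains the centre of the cell $t$, then $w(t)\in\inte F_i$.
\item[(B)] If $t\ne t'$, then there is a family none of whose polytopes contains the midpoint of $w(t)$ and $w(t')$.
\end{itemize}
Property (A) follows from Lemmas~\ref{lem:cantor} and~\ref{lem:lift}, and is obvious for the additional family. For (B), suppose first that $\varepsilon_q(t)\ne\varepsilon_q(t')$ for some $q$, and take the least such $q$. Then $\eta^{j(q)}(t)$ and $\eta^{j(q)}(t')$ first differ in position $b(q)$, and by the same lemmas the $q$-th family works. Otherwise $d$ is odd and, say, $a=t_\ell>t_\ell'$. The last coordinate of the midpoint then lies strictly between $4^{a-1}+\frac12$ and $4^a-\frac12$, so the additional family works.

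Both properties survive a small common translation of the points $w(t)$. We choose it so that no point of $Z$ lies on the boundary of any $F_i$, and let $V$ consist of the points $(0,w(t),1)$. By (A) and Lemma~\ref{lem:glue} we have $V\subseteq\partial^>h(0)$. The slabs of each family cover the cube, so by (B) condition (c) of Lemma~\ref{lem:glue} fails at the midpoint whenever $t\ne t'$. These midpoints therefore lie outside $\bar\partial h(0)$. In particular the points are distinct, and $|V|=2^{N\ell}$. It remains to take the largest $N$ for which the bound \eqref{eq:size} is at most $m$.
\end{proof}

\begin{corollary}\label{cor:exact}
For every fixed $n\ge2$ that is not exceptional, $\kappa_n(m)=\Theta(m^{e(n)})$. For exceptional $n$, the number $\kappa_n(m)$ is $O(m^{e(n)})$ and $\Omega((m/\log m)^{e(n)})$. Both statements remain true if $\partial^>f(\bar x)$ is replaced by $\bar\partial f(\bar x)$ in the definition of $\kappa_n(m)$.
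\end{corollary}

\begin{proof}
A convex subset of $\bar\partial h(0)$ contains at most one point of the set $V$ of Theorem~\ref{thm:lower}. This gives all the lower bounds. The upper bound for $\partial^>$ is Theorem~\ref{thm:upper}.

For the limiting subdifferential, let $g$ run over the coordinate vectors and their negatives, multiplied by a large constant. Then at every $p\ne0$ one of the $2n$ functions $h_g=h+\langle g,\cdot\rangle$ is positive, and so
$$
\bar\partial h(0)=\partial h(0)\cup\bigcup_g\bigl(\partial^>h_g(0)-g\bigr).
$$
Each $h_g$ has the same size as $h$, and Theorem~\ref{thm:upper} applies to it.
\end{proof}

\begin{example}
For $n=15$ we have $d=6$, $r=3$ and $\ell=8$. The $q$-th family has $O(2^{N-q/8})$ slabs, each paired with a polytope with $O(2^{q/9})$ vertices. So $h$ has size $O(2^N)$, and its outer limit is not a union of fewer than $2^{8N}$ convex sets. By Corollary~\ref{cor:generic}, an arbitrarily small generic perturbation of the gradients brings this number down to $O(2^{7N})$.
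\end{example}

\begin{remark}
Theorem~\ref{thm:lower} also restricts descriptions with auxiliary variables, through the parity argument of Lubin, Vielma and Zadik \cite{LVZ}. Suppose that $\partial^>h(0)$ is the projection of the set of those points of a convex set at which $s$ specified coordinates are integers. Lifts of two points of $V$ cannot agree in the parities of all these coordinates, since their midpoint would then be admissible. Hence $s\ge\log_2|V|\ge(e(n)-o(1))\log_2m$.
\end{remark}

These lower bounds concern descriptions of the whole outer limit. They do not exclude a faster computation of the single number $\dist(0,\partial^>f(\bar x))$ by other means. We also do not know whether the logarithmic factor in the exceptional dimensions can be removed.

\end{document}
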